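\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{I}}

\begin{document}
\title[Critical step sizes of RLMC]{Critical step sizes of randomized midpoint Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the step size $\eta$ of randomized midpoint Langevin Monte Carlo (RLMC) can be before the chain ceases to be ergodic, when the potential is strongly convex with $L$-Lipschitz gradient. For Gaussian targets, and for all targets in dimension one, the critical value of $\eta L$ is about $2.182$, above the value $2$ of the Unadjusted Langevin Algorithm. In dimension two and higher, arbitrarily small relative perturbations of a Gaussian Hessian lower the critical value to about $1.936$, the point where the random amplification factor of the scheme has half moment equal to one. Below this value all sufficiently small perturbations give an exponentially ergodic chain, whatever the dimension and the condition number. Above it there are arbitrarily small perturbations for which the chain tends to infinity almost surely. We also find the exact range of step sizes for exponential ergodicity with a quadratic weight.
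\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of sampling from a distribution $\pi(\dif x)\propto e^{-U(x)}\dif x$ on $\R^d$, where $m\Id\preceq\nabla^2U\preceq L\Id$ with $m>0$. This distribution is invariant for the Langevin diffusion
\[
\dif X_t=-\nabla U(X_t)\,\dif t+\sqrt2\,\dif B_t .
\]
The Euler scheme for this equation with step size $\eta$ is the Unadjusted Langevin Algorithm (ULA), and its stability is easy to describe. If $\eta L<2$, then $x\mapsto x-\eta\nabla U(x)$ is a contraction and ULA is ergodic for every such $U$. If $\eta L>2$, it diverges for $U=L|x|^2/2$. Thus Gaussian targets are the worst case.

The randomized midpoint method of Shen and Lee \cite{SL} evaluates the gradient at a uniformly distributed intermediate time. Its overdamped form (RLMC) is
\begin{equation}\label{rlmc}
\begin{aligned}
\tilde X_k&=X_k-u_k\eta\nabla U(X_k)+\sqrt{2u_k\eta}\,\xi_k',\\
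X_{k+1}&=X_k-\eta\nabla U(\tilde X_k)+\sqrt{2\eta}\,\xi_k,
\qquad \xi_k=\varrho(u_k)\xi_k'+\sqrt{1-\varrho(u_k)^2}\,\xi_k''.
\end{aligned}
\end{equation}
Here the $u_k$ are uniform on $[0,1]$, the $\xi_k',\xi_k''$ are standard Gaussian vectors, and all of them are independent. The choice $\varrho(u)=\sqrt u$ drives both stages by one Brownian path, as in \cite{HBE,YKD}, while Li, Shen and Su \cite{LSS} take $\varrho=0$. All our results hold for both choices. We write $Q_\eta$ for the transition kernel of $(X_k)$.

The accuracy of RLMC for small steps has been studied in \cite{AC,CCLZ,HBE,YKD}, among other works. He et al.\ \cite[Theorem 1]{HBE} proved ergodicity for all sufficiently small $\eta$. Li et al.\ \cite{LSS} obtained exponential ergodicity, in total variation weighted by $1+|x|^2$, for $\eta\le m/L^2$. For the standard Gaussian target and $\eta<1$, Chen et al.\ \cite[Proposition D.4]{CCLZ} identified the invariant law as a Gaussian scale mixture. Large steps were considered by Bochacik et al.\ \cite{BGMP}, who computed the stability regions of the noiseless scheme on the linear test equation. On a direction of curvature $s/\eta$, one step multiplies the position by the random factor
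\begin{equation}\label{amp}
a(s,u)=1-s+us^2 .
\end{equation}
These results leave open where ergodicity ends, and whether Gaussian targets are again the worst case.

We show that they are the worst case for ergodicity with a quadratic weight (Theorem \ref{T1}) and for ergodicity in dimension one (Theorem \ref{T2}), but not for ergodicity in dimension two or higher. There RLMC can be transient on an almost Gaussian target, at a step size for which it is ergodic on all Gaussian targets and ULA is ergodic on all targets. Our main result, Theorem \ref{T3}, gives the exact step size at which this begins. It is determined by the equation $\int_0^1|a(\eta L,u)|^{1/2}\dif u=1$.

For methods with momentum it is known that quadratics need not be the worst case; see Lessard et al.\ \cite{LRP} for the heavy ball method and Bou-Rabee \cite{BR} for kinetic Langevin splittings. Those examples rest on periodic orbits. Ours rests on the rare large values of products of random factors. Such values produce the power tails of Kesten \cite{Ke} and Goldie \cite{Go}, and have been used to explain heavy tails in stochastic gradient descent \cite{GSZ}. In our examples a slow coordinate both triggers these excursions and accumulates their effect.

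Section \ref{S2} contains the statements. Section \ref{S3} gives two general criteria and proves Theorems \ref{T1} and \ref{T2}. Ergodicity near Gaussian targets is proved in Section \ref{S4}, and the transient examples are constructed in Section \ref{S5}.

\vspace{10pt}
\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $t_\pm=\max(\pm t,0)$. The letter $C$ denotes a constant that may change from line to line.

For $p>0$ let $V_p(x)=1+|x|^p$. The chain is \emph{exponentially ergodic of order $p$} if it has a unique invariant probability measure $\pi_\eta$, if $\pi_\eta(V_p)<\infty$, and if there are $C,c>0$ such that
\[
\sup_{|\varphi|\le V_p}|Q_\eta^k\varphi(x)-\pi_\eta(\varphi)|\le CV_p(x)e^{-ck},\qquad x\in\R^d,\ k\ge0 .
\]
The chain is \emph{transient} if $|X_k|\to\infty$ almost surely from every starting point. A transient chain has no invariant probability measure. Finally, for $s>0$ put
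\[
\Phi_p(s)=\int_0^1|a(s,u)|^p\dif u\quad(0<p\le2),\qquad
\Phi_0(s)=\exp\int_0^1\log|a(s,u)|\,\dif u .
\]

\section{Main results}\label{S2}

The potential always satisfies the following condition.

\begin{assumption}\label{A1}
$U\in\mathcal C^2(\R^d,\R)$, $\nabla U(0)=0$, and $m\Id\preceq\nabla^2U\preceq L\Id$ for some $0<m\le L$.
\end{assumption}

For each $p\in[0,2]$ the equation $\Phi_p(s)=1$ has exactly one positive root, which we call $z_p$ (Lemma \ref{Lz}). For $p>0$ it solves
\[
(z-1)^{p+1}+(z^2-z+1)^{p+1}=(p+1)z^2 .
\]
Four of these numbers appear below:
\[
z_2\approx1.596,\qquad z_{2/3}\approx1.878,\qquad z_{1/2}\approx1.936,\qquad z_0\approx2.182 .
\]
We begin with the two settings in which Gaussian targets are extremal.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, RLMC is exponentially ergodic of order $2$ whenever $\eta L<z_2$. If $\eta L\ge z_2$ and $U=L|x|^2/2$, it has no invariant probability measure with finite second moment.
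\end{theorem}

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, and suppose that $d=1$ or that $U$ is quadratic. If $\eta L<z_0$, then RLMC is exponentially ergodic of some order $p>0$. If $\eta L>z_0$ and $U=L|x|^2/2$, it is transient.
\end{theorem}

\begin{remark}
Theorem \ref{T1} enlarges the range $\eta L\le m/L$ of \cite{LSS} to the largest possible one. The numbers $z_2$ and $z_0$ are the ends of the mean-square and almost sure stability intervals for the linear test equation \cite[Section 5]{BGMP}, and the quadratic cases are standard for linear random recursions. What these two theorems add is the nonlinear case.
\end{remark}

We now consider targets close to a Gaussian. Closeness is measured relative to the Gaussian Hessian, so that flat directions may only be perturbed by a correspondingly small amount.

\begin{assumption}\label{A2}
For a given $\delta\in(0,1)$ there is a symmetric matrix $H$ with $0\prec H\preceq L\Id$ such that
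\[
(1-\delta)H\preceq\nabla^2U(x)\preceq H\qquad\text{for all }x\in\R^d .
\]
\end{assumption}

\begin{theorem}\label{T3}
(i) Let $z<z_{1/2}$. There are $\delta>0$ and $p>1/2$, depending only on $z$, with the following property. In every dimension, if $U$ satisfies Assumptions \ref{A1} and \ref{A2} and $\eta L\le z$, then RLMC is exponentially ergodic of order $p$.

(ii) Let $\eta L>z_{1/2}$ and $d\ge2$. For every $\delta\in(0,1)$ there is $U\in\mathcal C^\infty(\R^d,\R)$, satisfying Assumption \ref{A1} for some $m>0$ and Assumption \ref{A2}, for which RLMC is transient.
\end{theorem}

The critical value of $\eta L$ therefore jumps from $z_0>2$ at $\delta=0$ to $z_{1/2}<2$ in the limit $\delta\downarrow0$. Without Assumption \ref{A2}, transience begins earlier still.

\begin{theorem}\label{T4}
Let $\eta L>z_{2/3}$ and $d\ge2$. There is $U\in\mathcal C^\infty(\R^d,\R)$, satisfying Assumption \ref{A1} for some $m>0$, for which RLMC is transient.
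\end{theorem}

\begin{remark}
The tolerance $\delta$ in Theorem \ref{T3}(i) depends neither on $d$ nor on $L/m$, although the constants in the rate of convergence may. In the transient examples $L/m$ is very large, and we have not tried to minimize it. We do not treat the boundary cases $\eta L=z_{1/2}$ and $\eta L=z_0$. Nor do we determine the critical value for ergodicity under Assumption \ref{A1} alone when $d\ge2$. Theorems \ref{T1} and \ref{T4} place it in $[z_2,z_{2/3}]$.
\end{remark}

\section{Exponential ergodicity up to the Gaussian thresholds}\label{S3}

Far from the origin the Gaussian noise is negligible, but the randomness of $u_k$ is not. We first reduce ergodicity and transience to estimates for the scheme without Gaussian noise, and then verify these estimates in the settings of Theorems \ref{T1} and \ref{T2}. The lemmas are proved in Subsection \ref{S3b}.

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

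For a Lipschitz map $F:\R^d\to\R^d$ define the \emph{noiseless chain} by
\begin{equation}\label{noiseless}
x_{k+1}=T_{u_k}(x_k),\qquad T_u(x)=x-F(x-uF(x)).
\end{equation}
Unless stated otherwise, $F=\eta\nabla U$.

\begin{lemma}\label{Lz}
For each $p\in[0,2]$ there is $z_p>3/2$ such that $\Phi_p<1$ on $(0,z_p)$ and $\Phi_p>1$ on $(z_p,\infty)$.
\end{lemma}

\begin{lemma}\label{Lerg}
Let $p\in(0,2]$. If there is $B<\infty$ such that $\sum_{k\ge0}\E|x_k|^p\le B|x_0|^p$ for all $x_0\in\R^d$, then RLMC is exponentially ergodic of order $p$.
\end{lemma}

\begin{lemma}\label{Ltr}
Let $F$ be Lipschitz with $F-\eta\nabla U$ bounded. Let $N:\R^d\to\R$ be Lipschitz and unbounded above, and let $q\in(0,1]$, $\beta<1$ and $n\ge1$. Suppose that for every $x_0$ with $N(x_0)>0$ the noiseless chain has a stopping time $\tau\in\{1,\dots,n\}$, depending measurably on $x_0$, such that
\[
N(x_\tau)>0\ \text{ a.s.},\qquad \E N(x_\tau)^{-q}\le\beta N(x_0)^{-q}.
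\]
Then RLMC is transient.
\end{lemma}

The next two lemmas compare a general potential with a quadratic one.

\begin{lemma}\label{Lms}
If $z=\eta L\in[1,2]$, then for all $x\in\R^d$ and $u\in[0,1]$,
\[
|T_u(x)|^2\le|x|^2+z^{-2}\big(a(z,u)^2-1\big)|F(x)|^2 .
\]
\end{lemma}

\begin{lemma}\label{L1d}
If $d=1$ and $\eta L<z_0$, there are $p,\beta\in(0,1)$ such that $\E|T_{u_0}(x)|^p\le\beta|x|^p$ for all $x\in\R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
By enlarging $L$ we may assume that $z=\eta L\in[1,z_2)$. Since $|F(x)|\ge\eta m|x|$, Lemma \ref{Lms} gives
\[
\E|T_{u_0}(x)|^2\le\Big(1-\big(1-\Phi_2(z)\big)\frac{m^2}{L^2}\Big)|x|^2 ,
\]
and Lemma \ref{Lerg} applies with $p=2$.

If $U=L|x|^2/2$, then $X_1=a(\eta L,u_0)X_0+\zeta$, where $\zeta$ is centred given $(X_0,u_0)$ and $\E|\zeta|^2>0$. A finite stationary second moment $M$ would satisfy $M=\Phi_2(\eta L)M+\E|\zeta|^2$. This is impossible when $\eta L\ge z_2$.
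\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $d=1$ and $\eta L<z_0$, combine Lemmas \ref{L1d} and \ref{Lerg}. For the quadratic cases, note that $t\mapsto\int_0^1|a(s,u)|^t\dif u$ is smooth on $(-1,\infty)$, with value $1$ and derivative $\log\Phi_0(s)$ at $t=0$.

If $U$ is quadratic and $\eta L<z_0$, then for small $p>0$ all eigenvalues $s_i$ of $\eta\nabla^2U$ satisfy $\Phi_p(s_i)<1$. Since $\E|x_k|^p\le\sum_i\Phi_p(s_i)^k|x_0|^p$, Lemma \ref{Lerg} applies. If $U=L|x|^2/2$ and $\eta L>z_0$, then $\E|a(\eta L,u_0)|^{-q}<1$ for small $q>0$, and Lemma \ref{Ltr} applies with $N(x)=|x|$ and $\tau=1$.
\end{proof}

\subsection{Proofs of Lemmas}\label{S3b}

\begin{proof}[Proof of Lemma \ref{Lz}]
We have $\Phi_2(s)-1=\frac s3\big((s-1)^3+3(s-1)-2\big)$, which is negative on $(0,3/2]$. By Jensen's inequality, $\Phi_p<1$ there for all $p\in[0,2]$. For $s\ge3/2$ put
\[
g(s)=\log(s-1)+(2s-1)\log(s^2-s+1)\ge\log(49/32)>0 .
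\]
Substituting $t=a(s,u)$ shows that $(s^2\log\Phi_0(s))'=g(s)$ and that, for $p>0$,
\[
\big(s^2(\Phi_p(s)-1)\big)'=(s-1)^p-1+(2s-1)\big((s^2-s+1)^p-1\big)\ge p\,g(s).
\]
So both functions increase strictly to $+\infty$ on $[3/2,\infty)$, and each changes sign exactly once.
\end{proof}

The next two proofs use two elementary facts. First, let $F$ be as in Lemma \ref{Ltr}. The maps $T_u$ are Lipschitz uniformly in $u$, and $|X_{k+1}-T_{u_k}(X_k)|\le C(1+|\xi_k'|+|\xi_k''|)$. If both chains start at the same point and use the same $u_k$, induction gives
\begin{equation}\label{couple}
\max_{k\le n}|X_k-x_k|\le\Xi_n:=C_n\sum_{k<n}(1+|\xi_k'|+|\xi_k''|).
\end{equation}
The variable $\Xi_n$ does not depend on the starting point and is independent of $(u_k)$.

Second, given $u_0\le1/2$ and $\xi_0'$ with $|\xi_0'|\le1$, the vector $X_1$ is Gaussian. Its covariance lies between $\eta\Id$ and $2\eta\Id$, and its mean is bounded by $C(1+|X_0|)$. Hence for all $R>0$ and $n\ge1$ there is $c_{R,n}>0$ with
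\begin{equation}\label{minor}
Q_\eta^n(x,\dif y)\ge c_{R,n}\one_{\{|y|\le R\}}\dif y,\qquad|x|\le R .
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lerg}]
The function $S(x_0)=\sum_k\E|x_k|^p$ satisfies $|x|^p\le S(x)\le B|x|^p$ and
\[
\E S(x_1)=S(x_0)-|x_0|^p\le(1-1/B)S(x_0).
\]
So there is $n$ with $\E|x_n|^p\le|x_0|^p/4$ for all $x_0$. By \eqref{couple}, $|X_n|^p\le2|x_n|^p+2\Xi_n^p$, and hence $Q_\eta^nV_p\le\frac12V_p+C$.

We use Harris' theorem \cite[Theorem 1.2]{HM}. Suppose that a Markov kernel $P$ satisfies $PV\le\frac12V+C$ with $V\ge1$, and that on each sublevel set of $V$ the measures $P(x,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant probability measure $\mu$, one has $\mu(V)<\infty$, and $|P^k\varphi-\mu(\varphi)|\le Ce^{-ck}V$ whenever $|\varphi|\le V$. By \eqref{minor} this applies to $P=Q_\eta^n$. The measure $\mu Q_\eta$ is also invariant for $P$, so $\mu Q_\eta=\mu$. The bound $Q_\eta V_p\le CV_p$ covers the times that are not multiples of $n$.
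\end{proof}

\begin{proof}[Proof of Lemma \ref{Ltr}]
We may assume that $N$ is $1$-Lipschitz. For $R>0$ let $W=(R/\max(R,N))^q$. By \eqref{couple},
\[
\max(R,N(x_\tau))\le(1+\Xi_n/R)\max(R,N(X_\tau)),
\]
so $W(X_\tau)\le(1+\Xi_n/R)R^qN(x_\tau)^{-q}$. Fix $R$ so large that $\beta'=\beta(1+\E\Xi_n/R)<1$. By independence, $\E_xW(X_\tau)\le\beta'W(x)$ whenever $N(x)>R$.

Restart the stopping rule from $X_\tau$ and repeat. This gives times $\tau_1<\tau_2<\cdots$ with gaps at most $n$, defined up to the first index $J$ with $N(X_{\tau_J})\le R$. The strong Markov property yields
\[
\E_x[W(X_{\tau_j});J\ge j]\le(\beta')^jW(x).
\]
Since $W(X_{\tau_J})=1$, we get $\PP_x(J<\infty)\le W(x)/(1-\beta')$. This is at most $1/2$ on a nonempty open set $O$. Moreover $\sum_j(\beta')^{-j/2}W(X_{\tau_j})<\infty$ almost surely on $\{J=\infty\}$, so $|X_{\tau_j}|$ grows exponentially on this event. Now $|X_{k+1}|\le C(|X_k|+1+|\xi_k'|+|\xi_k''|)$, the noise terms are $O(k)$ almost surely, and the gaps are bounded. Therefore $|X_k|\to\infty$ almost surely on $\{J=\infty\}$.

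Thus $\psi(x)=\PP_x(|X_k|\to\infty)$ is at least $1/2$ on $O$. By \eqref{minor} it is bounded away from zero on every ball. On the event that $|X_k|$ does not tend to infinity, the chain visits some ball infinitely often, while $\psi(X_k)\to0$ almost surely by L\'evy's zero-one law. Hence this event is null.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lms}]
Let $x\ne0$, $g=F(x)$, $y=x-ug$ and $\tilde g=F(y)$. Cocoercivity of the gradient of a smooth convex function \cite[Theorem 2.1.5]{Ne}, applied to the points $y$ and $0$, gives $\langle\tilde g,y\rangle\ge|\tilde g|^2/z$. Define $t$ by $\langle\tilde g,g\rangle=t|g|^2$. Then $|\tilde g|^2\ge t^2|g|^2$, and $t\ge1-uz$ because $|\tilde g-g|\le uz|g|$. Therefore
\[
|T_u(x)|^2=|x|^2-2\langle\tilde g,y\rangle-2u\langle\tilde g,g\rangle+|\tilde g|^2\le|x|^2-\psi(t)|g|^2,
\]
where $\psi(t)=(2/z-1)t^2+2ut$. This function is convex, and $\frac12\psi'(1-uz)=2/z-1+u(z-1)\ge0$. Hence $\psi(t)\ge\psi(1-uz)=z^{-2}(1-a(z,u)^2)$.
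\end{proof}

\begin{proof}[Proof of Lemma \ref{L1d}]
Put $z=\eta L$ and $\sigma=\eta m$. Fix $x\ne0$ and let $G(y)=F(xy)/x$ and $g=G(1)$. Then $G(0)=0$, $\sigma\le G'\le z$ and $T_u(x)/x=1-G(1-ug)$. Let $Y=\log|T_{u_0}(x)/x|$. We claim that $\E Y$ is negative uniformly in $x$.

If $g\le1$, then $\sigma(1-u)\le G(1-ug)\le1$, so $\E Y\le-\sigma/2$. Let $g>1$, and write $g\,\E Y=\int_{1-g}^1\log|1-G(y)|\,\dif y$. On $[1-g,0]$ we have $1\le1-G(y)\le1+z|y|$. On $[0,1]$ we split $\dif y$ as $(G'/z)\dif y+(1-G'/z)\dif y$. In the first part we substitute $t=1-G(y)$, and in the second we use $|1-G|\le\max(1,g-1)$. This gives
\[
zg\,\E Y\le J(g)+(z-g)(\log(g-1))_+,\qquad J(g):=\int_{1-g}^{1+z(g-1)}\log|t|\,\dif t .
\]
The derivative $J'(g)=\log(g-1)+z\log(1+z(g-1))$ is increasing, so $J$ is convex on $[1,z]$. If $g\le2$, the right side is $J(g)\le\max(J(1),J(z))$. If $g>2$, it is at most $J(g)+(z-g)J'(g)\le J(z)$. Since $J(1)=-1$ and $J(z)=z^2\log\Phi_0(z)<0$, the claim follows.

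Finally, $Y\le\log(1+z+z^2)$. Also $\partial_u(T_u(x)/x)\ge\sigma^2$, so $T_{u_0}(x)/x$ has density at most $\sigma^{-2}$ and $\E Y^2$ is bounded uniformly in $x$. Hence $\E e^{pY}\le1+p\E Y+Cp^2$ for $p\in(0,1)$, and it suffices to take $p$ small.
\end{proof}

\section{Exponential ergodicity near Gaussian targets}\label{S4}

To prove Theorem \ref{T3}(i) we treat the nonlinearity as a perturbation of the linear recursion. The estimates must not deteriorate as the smallest eigenvalue of $H$ tends to zero. We achieve this by measuring whole trajectories in a fractional Sobolev seminorm in time.

\subsection{Preliminaries}

We may assume $1\le z<z_{1/2}$; note that $z<2$. By continuity in $p$ we can fix $p\in(1/2,1)$ with $\Phi_p(z)<1$. By Lemma \ref{Lz}, $\Phi_p<1$ on $(0,z]$. In this section constants depend only on $z$, $p$ and their subscripts.

All sequences $f=(f_k)$ in $\R^d$ are indexed by $\mathbb Z$ and vanish for $k<0$. For $n$ a power of two, let
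\[
[f]_n=\sum_{-\infty<i<k<n}\frac{|f_k-f_i|^p}{(k-i)^{3/2}} .
\]
Since $p<1$ and $\sum_{j\ge1}j^{-3/2}<3$,
\begin{equation}\label{semi}
[f+g]_n\le[f]_n+[g]_n,\qquad \sum_{k<n-1}|f_{k+1}-f_k|^p\le[f]_n\le6\sum_{k<n}|f_k|^p .
\end{equation}

The first lemma controls the directions of small curvature. It is a discrete analogue of maximal regularity in Besov spaces (compare \cite{Am}), and its proof uses a dyadic decomposition of Haar type (compare \cite{Tr}). This is the only place where $p>1/2$ is needed.

\begin{lemma}\label{Lslow}
Let $0\preceq\Lambda\preceq\theta\Id$ with $\theta\le1$, and put $(Kf)_k=\sum_{j<k}\Lambda(\Id-\Lambda)^{k-1-j}f_j$. Then
\[
[Kf]_n\le C_0[f]_n,\qquad[Kf]_n\le\omega(\theta)\sum_{k<n-1}|f_k|^p .
\]
The constant $C_0$ and the function $\omega$ depend only on $p$, and $\omega(\theta)\to0$ as $\theta\to0$.
\end{lemma}

The second lemma controls the remaining directions.

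\begin{lemma}\label{Lfast}
Let $0\preceq A\preceq z\Id$ and $\theta\in(0,1)$, and let $\Pi$ be the spectral projection of $A$ for the interval $(\theta,z]$. Then
\[
\sum_{k\ge0}\E\big\|a(A,u_{k-1})\cdots a(A,u_0)\Pi\big\|^p\le C_\theta .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{T3}(i)}

\begin{proof}
Let $A=\eta H$ and $w(v)=A^{-1/2}F(A^{-1/2}v)-v$. By Assumption \ref{A2}, $w$ is $\delta$-Lipschitz, and $w(0)=0$. For the noiseless chain put
\[
v_k=A^{1/2}x_k,\qquad w_k=w(v_k),\qquad h_k=v_k+w_k ,
\]
so that $Ah_k=A^{1/2}F(x_k)$. Let $e_k=w(v_k-u_kAh_k)-w_k$, which satisfies $|e_k|\le\delta|Ah_k|$. Then \eqref{noiseless} becomes
\begin{equation}\label{veq}
v_{k+1}=v_k-A(h_k+r_k),\qquad r_k=e_k-u_kAh_k,\qquad|r_k|\le2|Ah_k| .
\end{equation}
As $\|A\|\le2$, we have $|v_{k+1}-v_k|\le5|Ah_k|$. Consequently
\begin{equation}\label{heq}
h_{k+1}=a(A,u_k)h_k+\zeta_k,\qquad\zeta_k=w_{k+1}-w_k-Ae_k,\qquad|\zeta_k|\le7\delta|Ah_k| .
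\end{equation}

Choose $\theta\in(0,1)$ and then $\delta$ so small that
\begin{equation}\label{choice}
2\theta^p\le\tfrac14,\qquad4\omega(\theta)\le\tfrac14,\qquad(1+C_0)\delta^p\le\tfrac12,\qquad98C_\theta\delta^p\le\tfrac14 .
\end{equation}
These choices do not involve $A$ or $d$. Let $\Pi$ be as in Lemma \ref{Lfast}, and put $S=\Id-\Pi$ and $\Lambda=SA$. We derive three inequalities between the finite quantities
\[
\mathsf G=\E\sum_{k<n-1}|Ah_k|^p,\qquad\mathsf H=\E\sum_{k<n}|\Pi h_k|^p,\qquad\mathsf V=\E[v]_n .
\]

Iterating \eqref{heq} gives
\[
\Pi h_k=a(A,u_{k-1})\cdots a(A,u_0)\Pi h_0+\sum_{j=0}^{k-1}a(A,u_{k-1})\cdots a(A,u_{j+1})\Pi\zeta_j .
\]
The vector $\zeta_j$ depends only on $u_0,\dots,u_j$, so it is independent of the product in front of it. Lemma \ref{Lfast} therefore yields
\begin{equation}\label{I1}
\mathsf H\le C_\theta\big(|h_0|^p+7\delta^p\mathsf G\big).
\end{equation}

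Next, \eqref{veq} gives $Ah_k=A\Pi h_k-S(v_{k+1}-v_k)-\Lambda r_k$. By \eqref{semi},
\begin{equation}\label{I2}
\mathsf G\le2\mathsf H+\mathsf V+2\theta^p\mathsf G .
\end{equation}

Finally, \eqref{veq} also gives $Sv_{k+1}=(\Id-\Lambda)Sv_k-\Lambda(w_k+r_k)$. Hence, for $k\ge0$,
\[
v_k=\Pi h_k-\Pi w_k+(\Id-\Lambda)^kSv_0-(Kw)_k-(Kr)_k .
\]
Here $w$ denotes the sequence $(w_k)$, and the Lipschitz bound gives $[w]_n\le\delta^p[v]_n$. The third term decays geometrically because $A\succ0$. By \eqref{semi} and Lemma \ref{Lslow},
\begin{equation}\label{I3}
\mathsf V\le6\mathsf H+(1+C_0)\delta^p\mathsf V+C_A|v_0|^p+2\omega(\theta)\mathsf G .
\end{equation}

By \eqref{choice} and \eqref{I3}, $\mathsf V\le12\mathsf H+2C_A|v_0|^p+\frac14\mathsf G$. Inserting this in \eqref{I2} and using \eqref{I1}, we obtain
\[
\mathsf G\le14\mathsf H+2C_A|v_0|^p+\tfrac12\mathsf G\le14C_\theta|h_0|^p+2C_A|v_0|^p+\tfrac34\mathsf G .
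\]
Thus $\mathsf G\le C_A'|x_0|^p$ for every $n$. Strong convexity gives $|Ah_k|=|A^{1/2}F(x_k)|\ge c|x_k|$ for some $c>0$ depending on $A$. Letting $n\to\infty$, we see that the hypothesis of Lemma \ref{Lerg} holds.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{Lslow}]
(i) We first let $K$ act on indicators of intervals. Put $R_k=\Id-(\Id-\Lambda)^k$ for $k\ge0$ and $R_k=0$ for $k<0$, and write $\Delta_jf_k=f_k-f_{k-j}$. For $c\in\R^d$ we have $K(c\one_{[0,l)})=(\Delta_lR)c$. So for every interval $I$ of $l$ nonnegative integers,
\begin{equation}\label{atom0}
[K(c\one_I)]_n\le|c|^p\sum_{j\ge1}j^{-3/2}D(j,l),\qquad D(j,l)=\sum_{k\in\mathbb Z}\|\Delta_j\Delta_lR_k\|^p .
\end{equation}
The spectral theorem gives
\begin{align*}
\|\Delta_1R_k\|&=\|\Lambda(\Id-\Lambda)^{k-1}\|\le\min(\theta,1/k),&&k\ge1,\\
\|\Delta_1^2R_k\|&=\|\Lambda^2(\Id-\Lambda)^{k-2}\|\le4/k^2,&&k\ge2 .
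\end{align*}
Since also $\|\Delta_jR_k\|\le1$, we have $\|\Delta_jR_k\|\le2j/k$ for $k\ge1$. If $j\le l$ and $k>4l$, then $\|\Delta_j\Delta_lR_k\|\le16jl/k^2$. For $j\le l$, using $1/2<p<1$, we get
\[
D(j,l)\le2\sum_{k=1}^{4l}\Big(\frac{2j}k\Big)^p+\sum_{k>4l}\Big(\frac{16jl}{k^2}\Big)^p\le Cj^pl^{1-p}.
\]
As $D$ is symmetric and $p>1/2$, it follows that
\begin{equation}\label{atom}
[K(c\one_I)]_n\le C|c|^p\Big(l^{1-p}\sum_{j\le l}j^{p-3/2}+l^p\sum_{j>l}j^{-p-1/2}\Big)\le C|c|^pl^{1/2}.
\end{equation}

(ii) Take $l=1$. In (i) we bounded the terms of the double series in \eqref{atom0} by a summable family that does not depend on $\Lambda$ or $d$. In addition, $\|\Delta_j\Delta_1R_k\|\le2\theta$. By dominated convergence, the series is at most some $\omega(\theta)$ that tends to zero with $\theta$. The values $(Kf)_k$ with $k<n$ involve only the $f_j$ with $j<n-1$. Writing $f$ as a sum of one-point sequences proves the second inequality.

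(iii) For every dyadic interval $I\subset[0,n)$ of integers, including the singletons, pick a point $t_I\in I$. Put $c_{[0,n)}=f_{t_{[0,n)}}$, and otherwise put $c_I=f_{t_I}-f_{t_{\hat I}}$, where $\hat I$ is the dyadic parent of $I$. By telescoping, $f=\sum_Ic_I\one_I$ on $(-\infty,n)$. So \eqref{atom} gives $[Kf]_n\le C\sum_I|I|^{1/2}|c_I|^p$. Averaging over independent uniform choices of the $t_I$, we find
\[
[Kf]_n\le C\sum_{I\ne[0,n)}|I|^{-3/2}\sum_{i\in I,\,k\in\hat I}|f_i-f_k|^p+Cn^{-1/2}\sum_{k<n}|f_k|^p .
\]
A given pair $(i,k)$ occurs for at most one $I$ of each length, and only if $|I|>|i-k|/2$. So the first term is at most $C[f]_n$. The same holds for the second, because $f_i=0$ for $i<0$ and $\sum_{i<0}(k-i)^{-3/2}\ge n^{-1/2}$ for $0\le k<n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lfast}]
For $k\ge1$ let $P(s)=\prod_{j<k}a(s,u_j)$, a polynomial of degree at most $2k$. The operator norm in the $k$-th term is at most $M=\max_{[\theta,z]}|P|$. A.~A.~Markov's inequality for polynomials gives $|P'|\le8k^2M/(z-\theta)$ on $[\theta,z]$. Hence $|P|\ge M/2$ on a subinterval of length $(z-\theta)/(16k^2)$, and
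\[
\E M^p\le\frac{32k^2}{z-\theta}\int_\theta^z\E|P(s)|^p\dif s\le32k^2\Big(\max_{[\theta,z]}\Phi_p\Big)^k .
\]
The maximum is less than one, so these bounds are summable.
\end{proof}

\section{Transience of RLMC}\label{S5}

One construction proves both Theorem \ref{T3}(ii) and Theorem \ref{T4}. We describe the potential and state three lemmas in Subsection \ref{S5a}, deduce the theorems in Subsection \ref{S5b}, and prove the lemmas in Subsection \ref{S5c}.

\subsection{Preliminaries}\label{S5a}

It suffices to take $d=2$, since further coordinates can be given a separate quadratic potential. We write points as $v=(x,y)$ and the noiseless chain as $v_k=(x_k,y_k)$. The construction has two small parameters $0<\lambda\le\eps$. Set
\[
(p_*,b)=(1/2,\sqrt\lambda)\ \text{ for Theorem \ref{T3}(ii)},\qquad(p_*,b)=(2/3,1)\ \text{ for Theorem \ref{T4}}.
\]
In both cases $(b\lambda^{3/2})^{p_*}=\lambda$. Fix $s$ with $z_{p_*}<s<\min(2,\eta L)$, so that $1.8<s<2$. Since $\Phi_{p_*}(s)>1$, we can fix $p\in(0,p_*)$ with $\Phi_p(s)>1$. We shall take $\eps$ small in terms of $s,p,\eta L$ and $\delta$, and then $\lambda$ small in terms of all of these and $\eps$. In this section $C$ and the constants in $O(\cdot)$ are absolute.

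Fix a smooth function $\chi$ supported in $(-2,2)$ with $\chi(t)=t$ on $[-1,1]$. Let $\rho(x,y)=0$ for $y\le0$, and for $y>0$ let
\[
\rho(x,y)=\ell^2\chi(x/\ell)\sin\phi,\qquad\ell=\lambda^{3/2}y,\qquad\phi=\frac{2\pi}\lambda\log y .
\]
Define
\begin{equation}\label{f}
f(x,y)=\frac s2x^2+\frac\lambda2y^2+\frac\eps2\Big[(x-by)_+^2+(-x-by)_+^2\Big]+\eps\rho(x,y).
\end{equation}
Throughout this section the noiseless chain is the one with $F=\nabla f$.

The following heuristic explains the choice of $f$. The slow coordinate $y$ needs about $1/\lambda$ steps to halve. At each step the ripple $\rho$ displaces $x$ by about $\lambda^{3/2}y$. The random factors \eqref{amp} amplify such a displacement by $R$ with probability at least of order $R^{-p}$. The term in square brackets tilts the fast direction, so that an excursion to $|x|\gg y/b$ ends at a larger value of $y$. This requires $R\asymp1/(b\lambda^{3/2})$, and $1/\lambda$ attempts suffice because $p<p_*$.

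The function $\rho$ is smooth away from the origin and supported in $\{|x|\le2\lambda^{3/2}y\}$. Each $x$-derivative costs a factor $C/\ell$ and each $y$-derivative a factor $C/(\lambda y)$. Hence
\begin{equation}\label{rho}
\begin{gathered}
|\partial_x\rho|\le C\lambda^{3/2}y_+,\qquad|\partial_y\rho|\le C\lambda^2y_+,\\
|\partial_x^2\rho|\le C,\qquad|\partial_x\partial_y\rho|\le C\sqrt\lambda,\qquad|\partial_y^2\rho|\le C\lambda .
\end{gathered}
\end{equation}
So $\nabla f$ is Lipschitz and, with $D=\mathrm{diag}(s,\lambda)$, almost everywhere
\begin{equation}\label{hess}
(1-C\eps)D\preceq\nabla^2f\preceq(1+C\eps)D+2\eps\,\mathrm{diag}(1,b^2).
\end{equation}

Let $\mu$ be the smaller eigenvalue of
\[
\Gamma=\begin{pmatrix}s+\eps&-\eps b\\-\eps b&\lambda+\eps b^2\end{pmatrix}.
\]
Then $0<\mu\le2\eps$. A corresponding eigenvector is $(\gamma,1)$, where
\begin{equation}\label{gam}
\gamma=\frac{\eps b}{s+\eps-\mu}\in\Big[\frac{\eps b}3,\eps b\Big].
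\end{equation}
We shall apply Lemma \ref{Ltr} with
\[
N(x,y)=y+\gamma|x| .
\]

\begin{lemma}\label{Lstep}
Let $v=(x,y)$ satisfy $N(v)>0$, let $u\in[0,1]$, and put $v'=(x',y')=T_u(v)$.

(i) $N(v')\ge(1-6\eps)N(v)$.

(ii) If $y\le N(v)/2$ and $u\ge0.9$, then $N(v')\ge\frac32N(v)$.

(iii) If $y>0$, then $y'\ge y-6\lambda N(v)$ and $|x'-a(s,u)x|\le C\eps\big(|x|+\lambda^{3/2}N(v)\big)$.
\end{lemma}

The ripple prevents the chain from settling on the $y$-axis.

\begin{lemma}\label{Lkick}
Let $Z=\{(x,y):y>0,\ |x|\le\lambda^{3/2}y/10\}$. There are $k_0\ge1$ and $\alpha>0$, depending only on $\eps$, such that from any point of $Z$ the noiseless chain leaves $Z$ within $k_0$ steps with probability at least $\alpha$.
\end{lemma}

The last lemma is a form of Cram\'er's classical ruin estimate.

\begin{lemma}\label{Lcr}
Let $M_1,M_2,\dots$ be i.i.d.\ with values in $[0,3]$, with no atom in $(0,3]$, and with $\E M_1^p>1$. There are $\alpha',\kappa>0$ such that, for all large $R$, the following holds with probability at least $\alpha'R^{-p}$: for some $k\le\kappa\log R$,
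\[
M_1\cdots M_k\ge R\qquad\text{and}\qquad M_1\cdots M_j\ge1\ \text{ for all }j\le k .
\]
\end{lemma}

\subsection{Proof of Theorems \ref{T3}(ii) and \ref{T4}}\label{S5b}

\begin{proof}
Convolve $f$ with a smooth compactly supported probability density, translate the result so that its minimizer is the origin, and call it $\eta U$. Then $U$ is smooth, $\eta\nabla^2U$ satisfies the bounds \eqref{hess}, and $\eta\nabla U-\nabla f$ is bounded. Since $s<\eta L$, Assumption \ref{A1} holds for small $\eps$, with $m=\lambda/(2\eta)$. If $b=\sqrt\lambda$, the upper bound in \eqref{hess} is at most $(1+C\eps)D$. So Assumption \ref{A2} then holds for small $\eps$, with $H=(1+C\eps)D/\eta$.

It remains to check the hypothesis of Lemma \ref{Ltr}. We take $q=1$, $\beta=0.98$ and $n=\lfloor1/(48\lambda)\rfloor$. Let $N_0=N(v_0)>0$.

\emph{Case 1: $y_0\le N_0/2$.} Take $\tau=1$. By Lemma \ref{Lstep}(i) and (ii), $N(v_1)>0$ and
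\[
\E\frac{N_0}{N(v_1)}\le\frac{0.9}{1-6\eps}+0.1\cdot\frac23\le0.98 .
\]

\emph{Case 2: $y_0>N_0/2$.} Let $\sigma=\inf\{k:N(v_k)\ge2N_0\}$ and $\tau=\min(\sigma,n)$. By Lemma \ref{Lstep}(iii) and induction,
\begin{equation}\label{ylow}
N(v_k)\ge y_k\ge y_0-12\lambda kN_0\ge N_0/4,\qquad k\le\tau .
\end{equation}
Hence $\E[N_0/N(v_\tau)]\le\frac12+4\PP(\sigma>n)$. It suffices to show that $\PP(\sigma>n)\to0$ as $\lambda\to0$, uniformly in $v_0$.

Put $x_*=\lambda^{3/2}N_0/40$ and $R=80/(\gamma\lambda^{3/2})$. For $k\le\tau$, \eqref{ylow} gives
\begin{equation}\label{two}
v_k\notin Z\ \Longrightarrow\ |x_k|\ge x_*,\qquad\qquad|x_k|\ge Rx_*\ \Longrightarrow\ N(v_k)\ge2N_0 .
\end{equation}
If $k<\tau$ and $|x_k|\ge x_*$, then $\lambda^{3/2}N(v_k)\le80|x_k|$. So Lemma \ref{Lstep}(iii) gives
\begin{equation}\label{grow}
|x_{k+1}|\ge M_k|x_k|,\qquad M_k:=\big(|a(s,u_k)|-C\eps\big)_+ .
\end{equation}
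Since $\Phi_p(s)>1$, the $M_k$ satisfy the hypotheses of Lemma \ref{Lcr} for small $\eps$. Their law does not depend on $\lambda$.

Let $n_1=k_0+\lceil\kappa\log R\rceil$, take $k\le n-n_1$, and condition on $u_0,\dots,u_{k-1}$. By Lemma \ref{Lkick}, with probability at least $\alpha$ there is a first time $k'\in[k,k+k_0]$ with $v_{k'}\notin Z$. Given the past up to that time, the factors $M_{k'},M_{k'+1},\dots$ realize the event of Lemma \ref{Lcr} with probability at least $\alpha'R^{-p}$. Suppose that both events occur and $\sigma>k+n_1$. By \eqref{two} and \eqref{grow}, $|x_j|$ stays at least $x_*$ from time $k'$ until it reaches $Rx_*$, which it does by time $k+n_1$. This contradicts $\sigma>k+n_1$, by the second implication in \eqref{two}. So the conditional probability of $\{\sigma\le k+n_1\}$ is at least $\alpha\alpha'R^{-p}$, and
\[
\PP(\sigma>n)\le\exp\big(-\alpha\alpha'R^{-p}\lfloor n/n_1\rfloor\big).
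\]
By \eqref{gam}, $R\le240\,\eps^{-1}\lambda^{-1/p_*}$. Thus $R^{-p}\lfloor n/n_1\rfloor\ge c\,\lambda^{p/p_*-1}/\log(1/\lambda)$, with $c>0$ independent of $\lambda$. This tends to infinity as $\lambda\to0$ because $p<p_*$.
\end{proof}

\subsection{Proofs of Lemmas}\label{S5c}

In the first two proofs, $\tilde v=(\tilde x,\tilde y)=v-u\nabla f(v)$ is the midpoint, so that $v'=v-\nabla f(\tilde v)$.

\begin{proof}[Proof of Lemma \ref{Lstep}]
From \eqref{f} and \eqref{rho}, at every point of the plane,
\begin{equation}\label{grad}
|\partial_xf-sx|\le2\eps|x|+C\eps\lambda^{3/2}y_+,\qquad\partial_yf\le2\lambda y_+ .
\end{equation}
The function $f-\eps\rho$ is even in $x$, and of $\rho$ we use only its support and the bounds \eqref{rho}. So we may assume that the given point $v$ has $x\ge0$.

Consider the linear form $N_+(x,y)=y+\gamma x\le N(x,y)$. We have
\[
f=\tfrac12\langle v,\Gamma v\rangle-\tfrac\eps2(by-x)_+^2+\tfrac\eps2(-x-by)_+^2+\eps\rho .
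\]
Differentiating in the direction $(\gamma,1)$ gives $N_+(\nabla f)=\mu N_+-E+\eps N_+(\nabla\rho)$, where
\[
E(x,y)=\eps(b-\gamma)(by-x)_++\eps(b+\gamma)(-x-by)_+ .
\]
By \eqref{gam}, $\eps(b-\gamma)=(s-\mu)\gamma\ge\frac32\gamma$. Also $(by-x)_++(-x-by)_+\ge2x_-$. On the support of $\rho$ we have $N_+\ge y/2$, so $|N_+(\nabla\rho)|\le|N_+|$ everywhere by \eqref{rho}. Thus, at every point of the plane,
\begin{equation}\label{Nplus}
|N_+(\nabla f)+E|\le3\eps|N_+|,\qquad E\ge3\gamma x_- .
\end{equation}

(i) At the given point, $N_+(v)=N(v)>0$. Moreover $-x-by=-bN(v)-(1-b\gamma)x<0$ and $by-x\le bN(v)$. Hence $0\le E(v)\le\eps N(v)$, and \eqref{Nplus} gives $|N_+(\tilde v)|\le(1+4\eps)N(v)\le2N(v)$. Applying \eqref{Nplus} at $\tilde v$, we obtain
\begin{equation}\label{gain}
N(v')\ge N_+(v)-N_+(\nabla f(\tilde v))\ge(1-6\eps)N(v)+3\gamma\tilde x_- .
\end{equation}

(ii) Here $\gamma x\ge N(v)/2\ge y_+$. By \eqref{grad}, $\partial_xf(v)\ge(s-C\eps)x$. Since $us\ge1.62$, we get $\tilde x\le-x/2$. So $3\gamma\tilde x_-\ge\frac34N(v)$, and the claim follows from \eqref{gain}.

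(iii) For $y>0$, \eqref{rho} and \eqref{gam} give $\partial_yf(v)\ge-\eps b|x|\ge-3\gamma|x|$. So $\tilde y\le y+3\gamma|x|\le3N(v)$, and $y'\ge y-6\lambda N(v)$ by \eqref{grad}. Applying the first bound of \eqref{grad} at $v$ and then at $\tilde v$, we find that both $|\tilde x-(1-us)x|$ and $|x'-x+s\tilde x|$ are at most $C\eps(|x|+\lambda^{3/2}N(v))$. Since $a(s,u)=1-s(1-us)$, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lkick}]
For $y>0$ let $h(v)=sx/\ell+\eps\sin\phi$. On the cone $Z_1=\{y>0,\ |x|\le\ell\}$ the square bracket in \eqref{f} vanishes, because $\lambda^{3/2}<b$. On $Z_1$ we therefore have
\[
\partial_xf=\ell h,\qquad\partial_yf=\lambda y(1+O(\lambda)).
\]
Let $v\in Z$. Then $|h(v)|\le1/4$, $|\tilde x|\le0.35\,\ell$ and $\tilde y=y(1-u\lambda+O(\lambda^2))$. So $\tilde v\in Z_1$, and $y'=y(1-\lambda+O(\lambda^2))$. The values of $\ell$ at $\tilde v$ and $v'$ are $\ell(1+O(\lambda))$. The values of $\phi$ at these points are $\phi-2\pi u+O(\lambda)$ and $\phi-2\pi+O(\lambda)$. It follows that
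\begin{align*}
h(\tilde v)&=(1-us)h(v)+\eps\big[\sin(\phi-2\pi u)-\sin\phi\big]+O(\lambda),\\
h(v')&=h(v)-sh(\tilde v)+O(\lambda),
\end{align*}
and hence
\begin{equation}\label{hrec}
h(v')=a(s,u)h(v)-s\eps\big[\sin(\phi-2\pi u)-\sin\phi\big]+O(\lambda).
\end{equation}

Suppose that $|h(v)|<\eps/10$. Whatever $\phi$ is, the bracket in \eqref{hrec} has modulus at least $1/2$ for a set of $u$ of measure at least $1/3$. Since $|a(s,u)|\le3$, for such $u$ we have $|h(v')|\ge0.9\eps-0.3\eps-C\lambda\ge\eps/10$.

Suppose that $|h(v)|\ge\eps/10$ and $u\ge0.999$. Then $a(s,u)\ge2.4$, and the last two terms of \eqref{hrec} have total modulus at most $0.02\eps\le0.2|h(v)|$. So $|h(v')|\ge2|h(v)|$.

As $|h|\le1/4$ on $Z$, the lemma holds with $k_0=1+\lceil\log_2(10/\eps)\rceil$ and $\alpha=1000^{-k_0}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcr}]
By continuity there is $t>0$ with $\E[M_1^p;M_1\ge t]=1$, and necessarily $\PP(M_1\ge t)<1$. Under a new probability $\tilde\PP$, let the $M_i$ be i.i.d.\ with density $M^p\one_{\{M\ge t\}}$ relative to their original law. Then $\tilde\E M_1^{-p}=\PP(M_1\ge t)<1$, so $\tilde\E\log M_1>0$ by Jensen's inequality.

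Under $\tilde\PP$ the random walk $\log(M_1\cdots M_k)$ has bounded steps and positive drift. It therefore stays nonnegative forever with some probability $2c>0$. Let $k_R$ be the first time at which it is at least $\log R$, and put $\kappa=2/\tilde\E\log M_1$. By the law of large numbers, $\tilde\PP(k_R\le\kappa\log R)\to1$. So for large $R$ the event $\mathcal E$ in the statement has $\tilde\PP(\mathcal E)\ge c$. This event is determined at time $k_R$, and $M_1\cdots M_{k_R}\le3R$. Hence
\[
\PP(\mathcal E)\ge\tilde\E\big[(M_1\cdots M_{k_R})^{-p};\mathcal E\big]\ge c\,(3R)^{-p}.\qedhere
\]
\end{proof}

\end{document}
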